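# Consistent Convex Multiple-Instance Learning Must Estimate the Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which convex losses on bag labels are Bayes consistent for classifying instances, and prove sharp excess risk bounds for them. Li and Sminchisescu bounded the excess 0-1 risk by a loss measured against the true likelihood ratio of each instance, which bag labels do not reveal. We extend their theorem to bags of any size $m$, each drawn from its own distribution. For $m=1$ our inequality sharpens theirs and is the best possible for every loss. For $m\ge2$ we prove that a convex loss is consistent if and only if it adds the instance scores and estimates $\log(1+r)$, where $r$ is the likelihood ratio. Neither smoothness nor a pooling rule is assumed. We find the optimal false positive and false negative transforms of every such loss, and the correct threshold for both bags and instances.

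## 1 Introduction

In multiple-instance learning (MIL), labels are attached to bags, and a bag is positive when it contains a positive instance. Natural formulations take a maximum over the bag and are not convex. Li and Sminchisescu [1] obtained a convex one by estimating the likelihood ratio $r(x)=\Pr(y=1|x)/\Pr(y=-1|x)$. Their main result, Theorem 2 of [1], has two parts. Part a) bounds separate transforms of the two kinds of classification error by the excess surrogate risk. Part b) relates consistency to a calibration condition on the loss.

Bags do not enter that theorem, whose loss compares each prediction with its true ratio. The algorithm of [1] has to estimate these targets as well. Its authors observed that this biases the result, and left the analysis of the bias and the choice of a threshold open.

The theory of surrogate losses does not settle these questions. The $\psi$-transform of Bartlett, Jordan and McAuliffe [2] has been extended to general pairs of losses [3], asymmetric losses [4] and restricted hypothesis classes [5]. Losses for ratio estimation have been linked to proper composite losses [6, 7]. These results compare two losses at one input at a time. In MIL, the best score for an instance depends on the scores of the instances that accompany it.

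Guarantees specific to MIL mostly concern particular methods. Peng and Zhang [8] estimate the instance risk for i.i.d. instances with a known class prior. Zhang et al. [9] prove consistency of maximum likelihood from aggregate labels, up to identifiability, and Delaigle and Hall [10] study nonparametric regression from pooled tests. Doran and Ray [11] give each bag its own distribution, and prove learnability when negative instances also occur in negative bags. Jang and Kwon [12] study the instance-level learnability of deep architectures. We know of no earlier characterization of the consistent convex bag losses.

In this paper we strengthen both parts of the theorem of [1]. Theorem 1 gives a risk bound for every bag size, which improves part a) already for single instances. Theorem 2 is the counterpart of part b) for bags: likelihood ratio estimation, proposed in [1] as one route to convexity, is the only consistent one. Theorem 3 gives closed forms, and shows that at small witness rates the fully supervised bound holds from bag labels alone.

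Several ingredients are known. The noisy-OR model for MIL is from [13], and bags as distributions are from [11]. The convexity of the noisy-OR log-loss in the variables $-\log(1-p)$ was used by Netrapalli and Sanghavi [14]. Weight functions of proper losses are treated in [6]. The use of Jensen's inequality for risk bounds, and of mixtures for their sharpness, follows [2].

## 2 Convex Formulations of the Multiple Instance Problem

Fix a bag size $m$. A **model** consists of a measurable function $q(x)=\Pr(y=-1|x)$ on an instance space $\mathcal X$ and a random probability measure $\mu$ on $\mathcal X$. To generate a bag, draw $\mu$, draw $x_1,\dots,x_m$ i.i.d. from $\mu$, and label them independently according to $q$. Given its instances, the bag is negative with probability
$$Q=\prod_i q(x_i)=\prod_i(1+r(x_i))^{-1}.$$
The **witness rate** $\int(1-q)\,d\mu$ may vary from bag to bag. A model is **finite** if $\mathcal X$ is finite and $\mu$ takes finitely many values.

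Scores $f(x)$ lie in an open interval $I$, and $x$ is classified as positive when $f(x)\ge\tau$, where $\tau\in I$. Let $R(f)$ be the 0-1 risk on $x_1$, and $R^*$ the Bayes risk. Put
$$S_-=\{q>\tfrac12,\ f\ge\tau\},\qquad S_+=\{q<\tfrac12,\ f<\tau\},\qquad E_\pm(f)=\mathbb E\big[|2q-1|\,1_{S_\pm}\big].$$
Then $R(f)-R^*=E_-(f)+E_+(f)$. We read the quantities $R_\pm(f)-R_\pm^*$ of [1] as $E_\pm(f)$. Taken literally, the infima $R^*_\pm$ there are both zero, and this decomposition would fail.

A **loss** is a Borel function $C:I^m\times[0,1]\to[0,\infty)$. Define
$$R_C(f)=\mathbb E\,C\big((f(x_i))_{i\le m},Q\big),\qquad R_C^*=\inf_fR_C(f),\qquad H(Q)=\inf_tC(t,Q),$$
where $f$ ranges over measurable functions. We consider models with $R_C^*<\infty$. The loss is **consistent** in a model if $R_C(f_n)\to R_C^*$ implies $R(f_n)\to R^*$.

We call $C$ **gap-free** if $R_C^*=\mathbb EH(Q)$ in every model, that is, if its minimizability gap [5] vanishes. For $m=1$ every loss is gap-free, by measurable selection of near-minimizers.

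A **convex bag loss** charges $L_-(t)$ to a negative bag and $L_+(t)$ to a positive bag, where $L_\pm:I^m\to[0,\infty)$ are convex. Thus
$$C(t,Q)=QL_-(t)+(1-Q)L_+(t).$$
Its risk can be estimated from bag labels. Averaging over permutations does not change the risk, so we take $L_\pm$ symmetric.

**Definition.** A convex bag loss with threshold $\tau$ is a **log-ratio loss** if, after an increasing affine change of the score, $I\supseteq(0,\infty)$, $\tau=\log2$, and on $(0,\infty)^m$
$$L_\pm(t)=\ell_\pm\Big(\sum_it_i\Big),\qquad \ell_-'(s)=\omega(s)(1-e^{-s}),\qquad \ell_+'(s)=-\omega(s)e^{-s}\tag{1}$$
for some continuous $\omega>0$.

Such a loss estimates $-\log q=\log(1+r)$. Two examples are the **noisy-OR loss** on $I=(0,\infty)$ and the **KL loss** on $I=\mathbb R$, given respectively by
$$\ell_-(s)=s,\quad \ell_+(s)=-\log(1-e^{-s})\qquad\text{and}\qquad \ell_-(s)=s+e^{-s}-1,\quad \ell_+(s)=e^{-s}.$$

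## 3 Likelihood Ratio Estimation from Bag Labels

We first measure the cost of putting all scores of a bag on the wrong side of the threshold. Let $\phi(2^{-m})=0$ and
$$\phi(Q)=\begin{cases}\inf\{C(t,Q):\min_it_i\ge\tau\}-H(Q),&Q>2^{-m},\\ \inf\{C(t,Q):\max_it_i<\tau\}-H(Q),&Q<2^{-m}.\end{cases}$$
If a loss is undefined at $Q=0$, as the divergences of [1] are, we admit only models with $q>0$ and put $\phi(0)=\infty$.

Write $g^{**}$ for the largest lower semicontinuous (l.s.c.) convex minorant of $g$. For $0\le a\le u\le1$ let
$$h_-(a,u)=u^m\phi^{**}\Big(\Big(\frac{u+a}{2u}\Big)^m\Big),\qquad h_+(a,u)=u^m\phi^{**}\Big(\Big(\frac{u-a}{2u}\Big)^m\Big),$$
with $h_\pm(0,0)=0$. Our transforms are $\psi_\pm=\tilde\psi_\pm^{**}$ and $\Psi=\tilde\Psi^{**}$, where
$$\tilde\psi_\pm(a)=\inf_{a\le u\le1}h_\pm(a,u),\qquad \tilde\Psi(a,b)=\inf_{u\ge a,\ v\ge b,\ u+v\le1}\big[h_-(a,u)+h_+(b,v)\big].$$

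**Theorem 1.** *a) For every $m\ge1$, every gap-free loss, every model and every measurable $f$,*
$$\psi_-(E_-(f))+\psi_+(E_+(f))\ \le\ \Psi(E_-(f),E_+(f))\ \le\ R_C(f)-R_C^*.\tag{2}$$

*b) For $m=1$ and every loss, $\Psi$ is the largest l.s.c. function for which the second inequality always holds.*

*c) For $m\ge2$, every log-ratio loss is gap-free. Its transforms $\psi_\pm$ are the largest nonnegative l.s.c. functions for which the outer inequality always holds. They satisfy $\gamma a^m\le\psi_\pm(a)\le\gamma'a^m$, with $\gamma,\gamma'>0$ depending only on the loss.*

All proofs are in the appendix. For $m=1$, convexity puts the infimum defining $\tilde\psi_\pm$ at $u=1$. Then $\psi_\pm$ are at least the transforms of [1], and equal them for losses continuous in the score. The outer inequality in (2) therefore contains Theorem 2 a) of [1]. The middle term can be larger by an unbounded factor (Section 5.1).

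For single instances many convex losses are consistent, and some, like the hinge loss, learn only the sign of $r-1$. This freedom disappears once bags have two instances.

**Theorem 2.** *Let $m\ge2$. For a convex bag loss $C$ and a threshold $\tau$, the following are equivalent:*

1. *$C$ is a log-ratio loss.*
2. *For some $\gamma>0$, we have $\gamma\,(R(f)-R^*)^m\le R_C(f)-R_C^*$ for every model and every $f$.*
3. *$C$ is consistent in every model.*
4. *$C$ is consistent in every finite model with $|\mathcal X|\le m+1$.*

Condition 4 asks only that scores fall on the correct side of a threshold. It nevertheless forces them to encode the whole likelihood ratio, and forces the loss to pool them by summation.

## 4 Bag and Instance Classification

A log-ratio loss, normalized as in (1), needs no threshold estimation. An instance is classified as positive when $f(x)\ge\log2$, and a bag when $\sum_if(x_i)\ge\log2$. The excess 0-1 risk of the bag rule is at most a constant times $(R_C(f)-R_C^*)^{1/2}$ (Appendix A). For any other convex loss, even a threshold chosen with full knowledge of the distribution fails.

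**Corollary 1.** *Let $m\ge2$, and let $C$ be a convex bag loss that is not a log-ratio loss for any threshold. There are a model with countable $\mathcal X$ and a sequence with $R_C(f_n)\to R_C^*$ such that $\liminf_nR(f_n)>R^*$ for every $\tau\in I$.*

This answers the question about joint estimation at the population level. Omit the regularizer from program (4) of [1] and minimize over its target ratios. The result is the convex bag loss
$$L_-(t)=\sum_iD(t_i,0),\qquad L_+(t)=\inf\Big\{\sum_iD(t_i,r_i):r_i\ge0,\ \sum_ir_i\ge D_0\Big\},$$
where $D$ is the $\epsilon$-insensitive distance. Here $L_+(u,\dots,u)=0$ for all large $u$, whereas (1) makes this function strictly decreasing. So Corollary 1 applies, and no threshold removes the bias in all models. The same holds for every $D_0$ and every finite, jointly convex $D\ge0$ that vanishes on the diagonal.

Theorem 2 also identifies the repair. Suppose that the instances of negative bags are charged separately, as in [1], so that $L_-(t)=\sum_ig(t_i)$. Then (1) makes $\ell_-'$ constant, and $\omega$ is proportional to $1/(1-e^{-s})$. Up to scale and additive constants, the noisy-OR loss is the only consistent choice on $(0,\infty)^m$.

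## 5 Examples

### 5.1 The $L_1$ Loss on Single Instances

Take $m=1$, $\tau=1$ and the loss preferred in [1], $C(t,Q)=|t-(1-Q)/Q|$. Then $\phi(Q)=|2-1/Q|$, so $h_-(a,u)=a$ and $h_+(b,v)=2bv/(v-b)$. For $a+b<1$ this gives
$$\Psi(a,b)=a+\frac{2b(1-a)}{1-a-b},\qquad\text{while}\qquad \psi_-(a)+\psi_+(b)=a+\frac{2b}{1-b}.$$
The improvement is strict whenever $a,b>0$, and the ratio is unbounded. At $a=b=0.4$ the two values are $2.8$ and about $1.73$. A bound in terms of the total error alone, as in [3, 4], cannot exceed $\Psi(0.8,0)=0.8$ there.

### 5.2 The KL Loss on Bags

Let $K(x)=x\log x-x+1$. Let $\Delta_1(f)$ be the excess risk of the KL loss on single labeled instances.

**Theorem 3.** *Let $m\ge2$ and $0<w<1$.*

*a) For the KL loss and $m\ge3$, the optimal transforms are*
$$\psi_-(a)=(m\log2-1+2^{-m})\,a^m,\qquad\psi_+(b)=(b/2)^m.$$
*For $m=2$ they are $\psi_-(a)=K((1+a)^2)/4$ and $\psi_+(b)=b^2/4$.*

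*b) If the witness rate is almost surely at most $w$, the KL loss satisfies*
$$R_C(f)-R_C^*\ \ge\ m(1-w)^{m-1}\Delta_1(f)\ \ge\ \frac3{16}\,m(1-w)^{m-1}\,\frac{(R(f)-R^*)^2}{R(f)+R^*},\tag{3}$$
*where $0/0=0$. The factor in the first inequality is optimal.*

*c) For every log-ratio loss and all small $\epsilon$, there are a model with witness rate at most $w$ and a score with $R(f)-R^*=\epsilon$ and $R_C(f)-R_C^*=O(\epsilon^2)$.*

The exponent $m$ is thus caused by bags that are almost entirely positive. With a bounded witness rate it drops to 2, and no consistent convex loss has a smaller exponent. The loss does not need to know $w$.

The text data in [1] have a witness rate near 3%. For $w=0.03$, the factor $m(1-w)^{m-1}$ is at least 1 for all $m\le169$. In that range the fully supervised bound holds unchanged with the bag risk on its right-hand side.

## 6 Conclusion

We have extended the risk bound for likelihood ratio estimation to bags, and characterized the consistent convex bag losses. The results concern population risks, real-valued scores, and bags that share one posterior $q$. For $m\ge2$, optimality is proved among bounds of the additive form used in [1], and we do not claim that the joint transform $\Psi$ is optimal. Whether vector-valued scores admit essentially different consistent losses remains open.

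## Appendix A: Proof of Theorem 1

**Part a).** The function $\psi_-(a)+\psi_+(b)$ is an l.s.c. convex minorant of $\tilde\Psi$. This gives the first inequality.

For the second, condition on $\mu$. Let $u=\mu(S_-)$ and $v=\mu(S_+)$, and let $a,b$ be the integrals of $|2q-1|$ over these two sets. With probability $u^m$ the whole bag lies in $S_-$. On that event $C-H\ge\phi(Q)$, and by independence the conditional mean of $Q$ is $((u+a)/(2u))^m$. By Jensen's inequality, the event contributes at least $h_-(a,u)$ to $\mathbb E[C-H\mid\mu]$.

Likewise, bags inside $S_+$ contribute at least $h_+(b,v)$. The remaining bags contribute a nonnegative amount. Hence $\mathbb E[C-H\mid\mu]\ge\Psi(a,b)$. Average over $\mu$, apply Jensen's inequality to $\Psi$, and use $R_C^*=\mathbb EH$.

**Part b).** Let $V(a,b)$ be the infimum of $R_C(f)-R_C^*$ over finite models and scores with $(E_-,E_+)=(a,b)$. Mixing two models on disjoint instance spaces mixes all three quantities linearly. So $V$ is convex, for every $m$, and so is its l.s.c. envelope $\bar V$.

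For $m=1$, one-point models give
$$\bar V\big((2Q-1)_+,(1-2Q)_+\big)\le\phi(Q).$$
The left side is l.s.c., nonnegative, zero at $Q=1/2$, and convex on each side of $1/2$. It is therefore convex, and at most $\phi^{**}(Q)$. Writing
$$(a,b)=u\,(a/u,0)+v\,(0,b/v)+(1-u-v)(0,0)$$
gives $\bar V\le\tilde\Psi$, and hence $\bar V\le\Psi$. Every valid l.s.c. bound is at most $\bar V$.

**Part c).** For any convex bag loss put $\lambda_\pm(u)=L_\pm(u\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Convexity and symmetry give
$$L_\pm(t)\ge\lambda_\pm(\bar t),\qquad\bar t=\frac1m\sum_it_i.\tag{4}$$
For a log-ratio loss let $c(s,Q)=C((s/m)\mathbf 1,Q)$. This is convex in $s$, and
$$\partial_sc(s,Q)=\omega(s)(Q-e^{-s})\qquad(s>0).$$
By (4), $H(Q)=\inf_sc(s,Q)$. This infimum is approached as $s\to s^*:=-\log Q\in[0,\infty]$ through positive values. Only the case $Q=1$, $0\in I$ needs comment. There $\ell_+'$, and hence $\omega$, is bounded near 0. So $\ell_-'(0+)=0$, and $s=0$ is a minimizer.

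*The loss is gap-free.* Let $f_n=\min(-\log q,n)+1/n$ and $s_n=\sum_if_n(x_i)$. Then $c(s_n,Q)\to H(Q)$ and $\min(s^*,1)\le s_n\le s^*+m$. Put $M=\max(\ell_-(1),\ell_+(1))$, so that $H\le M$. Monotonicity of $\ell_\pm$ gives
$$Q\ell_-(s_n)\le e^mH(e^{-m}Q)\le e^mM,\qquad(1-Q)\ell_+(s_n)\le\max(H(Q),\ell_+(1))\le M.$$
By dominated convergence, $R_C(f_n)\to\mathbb EH$.

*Order of the transforms.* By (4) and convexity of $c$,
$$\phi(Q)=c(m\log2,Q)-H(Q)=\int_{-\log Q}^{m\log2}\omega(s)(Q-e^{-s})\,ds.\tag{5}$$
As $H$ is an infimum of affine functions, $\phi=\phi^{**}$. Formula (5) gives $\phi(Q)\ge\gamma_0(Q-2^{-m})^2$ near $2^{-m}$, for some $\gamma_0>0$. By convexity this holds on $[0,1]$ after decreasing $\gamma_0$.

Since $|(1\pm\theta)^m-1|\ge\theta$ on $[0,1]$,
$$h_\pm(a,u)\ge\gamma_04^{-m}u^{m-2}a^2\ge\gamma_04^{-m}a^m.$$
The last expression is convex in $a$, so it also bounds $\psi_\pm$ from below. Taking $u=a$ gives $\psi_\pm(a)\le a^m\max(\phi(0),\phi(1))$.

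*Optimality.* Take $\mu=u\delta_z+(1-u)\delta_x$, with $q(x)=0$ and $q(z)=(u+a)/(2u)$. Put $f(z)=\log2$ and let $f(x)\to\infty$. The errors are $(a,0)$. On bags containing $x$ we have $C-H\to0$, so the excess risk tends to $h_-(a,u)$.

Thus the convex function $V(\cdot,0)$ is at most $\tilde\psi_-$, and its l.s.c. envelope is at most $\psi_-$. Every valid nonnegative l.s.c. transform lies below that envelope. For $\psi_+$, take $q(z)=(u-a)/(2u)$ and $f(z)\uparrow\log2$. ∎

*The bag rule.* If the rule $\sum_if(x_i)\ge\log2$ disagrees with the Bayes decision on a bag, then $C-H\ge c(\log2,Q)-H(Q)$. As in (5), this is at least a constant times $(2Q-1)^2$. The Cauchy–Schwarz inequality gives the bound stated in Section 4.

## Appendix B: Proofs of Theorem 2 and Corollary 1

Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. Assume condition 4, and translate the score so that $\tau=0$. The method is to fix the scores first, and then construct models in which they are exactly optimal. All models below have at most $m+1$ instances.

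We use the following observation.

> $(*)$ If $f$ minimizes $R_C$ and $f(z)=0$ at an instance of positive probability, then $q(z)=1/2$.

Otherwise, moving $f(z)$ by $1/n$ to the wrong side would contradict consistency, because $R_C$ is continuous.

**Fields.** Fix instances $1,\dots,n$ with scores $f\in I^n$. For a multi-index $k$ with $|k|=m$, regard the loss $L_\pm$ of a bag with $k_x$ copies of each $x$ as a convex function on $I^n$. Choose a subgradient $g_\pm^k$ of it at $f$. For a probability vector $\mu$ put
$$G_\mu(q)=\sum_{|k|=m}\binom mk\mu^k\big[q^kg_-^k+(1-q^k)g_+^k\big].$$

A *field at $f$* is a finite sum $G=\sum_j\pi_jG_{\mu_j}$ with $\pi_j>0$, where subgradients may be chosen separately in each term. It is a polynomial map $\mathbb R^n\to\mathbb R^n$. Consider the model with posterior $q\in[0,1]^n$ in which $\mu=\mu_j$ with probability proportional to $\pi_j$. Up to a positive factor, $G(q)$ is a subgradient of its risk at $f$. So $G(q)=0$ implies that $f$ is a minimizer.

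The $x$-component of $G_\mu$ vanishes if $\mu(x)=0$. The $x$-component of $G_{\delta_x}$ is $q_x^m\alpha+(1-q_x^m)\beta$, with $\alpha\in\partial\lambda_-(f_x)$ and $\beta\in\partial\lambda_+(f_x)$.

Let $J$ be the set of $t\in I$ admitting $\alpha\in\partial\lambda_-(t)$ and $\beta\in\partial\lambda_+(t)$ with $\alpha>0>\beta$. It is an interval, by monotonicity of subdifferentials.

We claim $0\in J$. In the one-point model with $q=1$, a subgradient $\alpha\le0$ at 0 would give a minimizing sequence of nonnegative scores. With $q=0$, a subgradient $\beta\ge0$ would give, by continuity, a minimizing sequence of negative scores. Both contradict consistency.

Fix subgradients $\alpha_0>0>\beta_0$ at 0. The function
$$\rho(p)=p^m\alpha_0+(1-p^m)\beta_0$$
is strictly increasing on $[0,1]$ and has a zero. By $(*)$, that zero is $1/2$.

**Step 1: a score determines a probability.** Call $(t,p)$ *regular* if, for some $n\le m$, some field at some $f\in I^n$ has a zero $q\in(0,1)^n$ with invertible Jacobian, and $(f_x,q_x)=(t,p)$ for some $x$. We show that each $t\in J$ belongs to exactly one regular pair, denoted $(t,\sigma(t))$.

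For existence, take $n=1$ and
$$p^m=-\beta/(\alpha-\beta).\tag{6}$$

For uniqueness, consider the convex functions $P_\pm(z,u)=L_\pm(z,u,\dots,u)$. We can fix subgradients of them at $(0,t)$ whose first components $\zeta_-,\zeta_+$ are not both zero. Indeed, for $t<0$, inequality (4) shows that any choice satisfies
$$\zeta_-\ge\frac{P_-(0,t)-P_-(t,t)}{-t}\ge\frac{\lambda_-(t-t/m)-\lambda_-(t)}{-t}\ge\frac\alpha m>0.$$
For $t>0$ the same argument gives $\zeta_+\le\beta/m<0$. For $t=0$, (4) shows that $(\alpha/m,(m-1)\alpha/m)$ is a subgradient of $P_-$.

We claim that every regular pair $(t,p)$ satisfies
$$\chi(p):=\tfrac12p^{m-1}\zeta_-+\big(1-\tfrac12p^{m-1}\big)\zeta_+=0.$$
Since $m\ge2$ and $(\zeta_-,\zeta_+)\ne0$, this equation has at most one solution in $(0,1)$.

Suppose $\chi(p)\ne0$, and let $G,q,x$ witness regularity. Add an instance $z$ with score 0, and let $\nu=(1-\xi)\delta_x+\xi\delta_z$. In $G_\nu$, use the subgradients just fixed for the bag with one copy of $z$. At $q$ and $q_z=1/2$, the $z$-component of $G_\nu$ is $m\xi\chi(p)+O(\xi^2)$. Fix $\xi\in(0,1)$ so that this component is nonzero.

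By the implicit function theorem, for all $(\epsilon,q_z)$ near $(0,1/2)$ we can adjust $q$ continuously within $(0,1)^n$ so that the first $n$ components of $G+\epsilon G_\nu$ vanish. In a small enough neighborhood, the $z$-component of $G_\nu$ keeps its sign. In that neighborhood choose $\epsilon>0$, and choose $q_z\ne1/2$ so that $\rho(q_z)$ has the opposite sign.

Adding a suitable positive multiple of $G_{\delta_z}$ now cancels the $z$-component and leaves the others unchanged. We obtain a minimizer with $f(z)=0$ and $q_z\ne1/2$. This contradicts $(*)$ and proves the claim.

**Step 2: smoothness on the diagonal.** By (6) and uniqueness, $\beta/\alpha$ is the same for all pairs of subgradients $\alpha>0>\beta$ at a given $t\in J$. Subdifferentials are intervals, so both are singletons.

Hence $\lambda_\pm$ are differentiable at each point of $J$. By upper semicontinuity of subdifferentials, $J$ is open and the derivatives are continuous on it. With $\omega_0=\lambda_-'-\lambda_+'>0$,
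$$\frac d{du}C(u\mathbf 1,Q)=\omega_0(u)\big(Q-\sigma(u)^m\big),\qquad u\in J.\tag{7}$$
By (6), $\sigma$ is continuous and nonincreasing, and $\sigma(0)=1/2$.

**Step 3: the loss adds the scores.** Let $t\in J^m$. Take $m$ instances with scores $t_x$, and put $q_x^0=\sigma(t_x)$. The field $G^0=\sum_xG_{\delta_x}$ vanishes at $q^0$, where its Jacobian is diagonal and invertible.

Fix subgradients $g^k_\pm$ and a probability vector $\mu$. For small $\epsilon>0$, the implicit function theorem gives a zero $q^\epsilon\in(0,1)^m$ of $G^0+\epsilon G_\mu$ with invertible Jacobian. Every pair $(t_x,q_x^\epsilon)$ is regular, so Step 1 gives $q^\epsilon=q^0$. Consequently $G_\mu(q^0)=0$.

This holds for every $\mu$. A homogeneous polynomial that vanishes on the simplex is zero, so the coefficient of $\mu_1\cdots\mu_m$ vanishes:
$$Qg_-^{\mathbf 1}+(1-Q)g_+^{\mathbf 1}=0,\qquad Q=\prod_i\sigma(t_i)\in(0,1).$$
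Thus $t$ minimizes $C(\cdot,Q)$. By (4), $\bar t\mathbf 1$ is also a minimizer, and both inequalities in (4) are equalities. Together with (7), this yields
$$L_\pm(t)=\lambda_\pm(\bar t),\qquad\sigma(\bar t)^m=\prod_i\sigma(t_i)\qquad(t\in J^m).\tag{8}$$

Taking $t_3=\dots=t_m=(t_1+t_2)/2$ shows that the continuous function $\log\sigma$ preserves midpoints. It is therefore affine:
$$\sigma(u)=\tfrac12e^{-\kappa u},\qquad\kappa\ge0.$$
Extend $\sigma$ to $\mathbb R$ by this formula.

**Step 4: all probabilities occur.** We show that $J$ has no finite endpoint $t_*$ with $\sigma(t_*)<1$. Suppose that it has one. Since $J$ is open and contains 0, $t_*\neq0$.

*Case $t_*\in I$.* As $u\to t_*$ in $J$, the derivatives $\lambda_-'(u),\lambda_+'(u)$ converge to subgradients $\alpha\ge0\ge\beta$ at $t_*$. These satisfy $\sigma(t_*)^m\alpha+(1-\sigma(t_*)^m)\beta=0$. Monotonicity gives $\alpha\ge\alpha_0$ if $t_*>0$, and $\beta\le\beta_0$ if $t_*<0$. So one of them is nonzero, and hence both are. Then $t_*\in J$, contradicting openness.

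*Case $t_*\notin I$.* Now $t_*$ is an endpoint of $I$. Let $\mu$ be uniform on two instances $x,z$, with scores $u,v$. Put $q_x=0$ if $t_*>0$ and $q_x=1$ if $t_*<0$, and write $p=q_z$.

Let $u,v\in J$. By (7) and (8), the expected loss of a bag with $k$ copies of $x$ depends only on its mean score. Its derivative in that mean has the sign of
$$q_x^kp^{m-k}-\sigma(u)^k\sigma(v)^{m-k},\tag{9}$$
where $0^0=1$. Let $k\ge1$. If $t_*>0$, then (9) is negative. If $t_*<0$, then $\sigma(u)\le\sigma(t_*)<1$, so (9) is positive for all $u\in J$ once $(v,p)$ is near $(0,1/2)$.

In both cases the risk decreases as $u$ moves toward $t_*$. By convexity this holds on all of $I$. For such $(v,p)$, the convex function $W(v)=\inf_uR_C(u,v)$ is therefore
$$W(v)=\text{const}+2^{-m}\sum_{k=0}^{m-1}\binom mk\,C\Big(\frac{kt_*+(m-k)v}m\,\mathbf 1,\ q_x^kp^{m-k}\Big).$$
All mean scores in this sum lie in $J$.

At $(v,p)=(0,1/2)$, the term $k=0$ has derivative zero. There is at least one other term, as $m\ge2$. By (7), the derivative of each has the sign of $q_x^k-\sigma(t_*)^k$, which is the sign of $-t_*$. So $W'(0)$ has the sign of $-t_*$ for all $p$ near $1/2$.

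Along every minimizing sequence, the score of $z$ therefore eventually has the sign of $t_*$. Choose $p$ near $1/2$ so that $p-1/2$ has that sign too. Then $z$ is misclassified, a contradiction.

**Step 5: identification.** A finite right endpoint of $J$ would have $\sigma\le1/2$, so $J$ is unbounded above.

If $\kappa=0$, then (7) makes $2^{-m}\lambda_-+(1-2^{-m})\lambda_+$ constant on $J$. Both convex summands are then affine. This is impossible, because $\lambda_+$ is nonnegative and has negative slope. Hence $\kappa>0$.

Since $\sigma<1$ on $J$, Step 4 gives $J=(-\kappa^{-1}\log2,\infty)$. In the new score $\kappa t+\log2$, equations (7) and (8) are exactly (1). ∎

**Proof of Corollary 1.** By Theorem 2, each $\tau$ fails in some finite model. After passing to a subsequence, a minimizing sequence there misclassifies one fixed instance $z$, which has positive probability and $q(z)\ne1/2$. If $q(z)<1/2$, the same sequence fails for all larger thresholds. If $q(z)>1/2$, it fails for all smaller ones.

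A union of half-lines pointing in the same direction is the union of countably many of them. So countably many of these models, with sequences $f_{j,n}$, cover all thresholds. Mix them on disjoint instance spaces, with weights $\pi_j>0$ such that $\sum_j\pi_j\sup_nR_C(f_{j,n})<\infty$. By dominated convergence the combined sequence is minimizing. For each $\tau$, one component keeps the excess 0-1 risk bounded away from zero. ∎

## Appendix C: Proof of Theorem 3

For the KL loss, put $p=e^{-f}$ and $P=\prod_ip(x_i)$. Direct calculation gives
$$C-H=d(P,Q):=Q\log(Q/P)-Q+P\ \ge\ (\sqrt P-\sqrt Q)^2,\qquad \phi(Q)=2^{-m}K(2^mQ).$$

**Part a).** With $\theta=a/u\in[a,1]$,
$$h_\mp(a,u)=(a/2)^m\,K((1\pm\theta)^m)/\theta^m.$$
For $\psi_+$ we have
$$K((1-\theta)^m)\ge\big(1-(1-\theta)^{m/2}\big)^2\ge\theta^2\ge\theta^m,$$
with equality at $\theta=1$.

For $\psi_-$ and $m\ge3$, put $y=m\log(1+\theta)$. The derivative of $K((1+\theta)^m)/\theta^m$ is nonpositive exactly when $1+\theta\le y/(1-e^{-y})$. This holds because $y/(1-e^{-y})\ge1+y/2$ and $y\ge3\theta\log2\ge2\theta$. The infimum is therefore at $\theta=1$.

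For $m=2$, the function $K((1+\theta)^2)$ and its derivative vanish at 0. Its second derivative $4+4\log(1+\theta)$ is positive and increasing. So its ratio to $\theta^2$ increases, and the infimum is at $\theta=a$.

In all cases the resulting function of $a$ is continuous and convex, so it equals its biconjugate.

**Part b).** Condition on $\mu$, and write $\bar p,\bar q$ for the $\mu$-means of $p,q$. If $\bar p=\infty$, the conditional excess risk is infinite. Otherwise, independence and convexity of $x^m$ give
$$\begin{aligned}\mathbb E[d(P,Q)\mid\mu]&=m\bar q^{\,m-1}\int q\log(q/p)\,d\mu+\bar p^{\,m}-\bar q^{\,m}\\&\ge m\bar q^{\,m-1}\int d(p,q)\,d\mu.\end{aligned}$$
Since $\bar q\ge1-w$ and $\Delta_1(f)=\mathbb E\,d(p,q)$, this proves the first inequality in (3). Equality holds when $\mu$ is fixed, $q\equiv1-w$, and $p$ is nonconstant with $\bar p=1-w$.

On $S=S_-\cup S_+$, the value $1/2$ lies between $p$ and $q$. The standard inequality $K(1+x)\ge x^2/(2+2x/3)$ then gives
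$$d(p,q)\ge d(\tfrac12,q)=\tfrac12K(2q)\ge\tfrac3{16}(2q-1)^2\qquad\text{on }S.$$
By Cauchy–Schwarz, $\Pr(S)\,\Delta_1(f)\ge\frac3{16}(R(f)-R^*)^2$. Finally, integrating $1=|2q-1|+2\min(q,1-q)$ over $S$ gives $\Pr(S)\le R(f)+R^*$.

**Part c).** Take $\mu=w\delta_z+(1-w)\delta_x$, with $q(x)=1$ and $q(z)=(1+\epsilon/w)/2$. Put $f(z)=\log2$ and let $f(x)\downarrow0$. Then $R(f)-R^*=\epsilon$.

A bag with $k$ copies of $z$ has $Q=2^{-k}(1+\epsilon/w)^k$, and its score sum tends to $k\log2$. By (1), the limit of $C-H$ is zero for $k=0$ and $O(\epsilon^2)$ for $k\ge1$. It suffices to take $f(x)$ small enough. ∎
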